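\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cn}{\hat{C}_n}
\newcommand{\Cm}{\hat{C}_{mon}}
\newcommand{\Cav}{\hat{\tilde{C}}_{mon}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The monotone correlation under arbitrary dependence]{Normal approximation for the monotone correlation under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Correlation, isotonic regression, Berry--Esseen bound.}
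\subjclass[2020]{62H20, 60F05}

\begin{abstract}
Cao and Bickel have introduced a correlation tailored to monotone relationships, by averaging Chatterjee's coefficient with one based on isotonic regression. They proved that it is asymptotically normal when $X$ and $Y$ are independent and continuously distributed. In this paper, we remove both assumptions and obtain a rate. For every joint distribution in which $Y$ is not a function of $X$, the Kolmogorov distance to normality is $O(\delta_n^{-1/2})$, where $\delta_n$ is $n$ times the expected isotonic $R^2$ of the ranks. This is $O(n^{-1/2})$ whenever the population isotonic $R^2$ is positive. We then look at the independent case, where we show that the error in the theorem of Cao and Bickel is of exact order $(\log n)^{-1/2}$, and determine all marginals for which a normal limit exists.
\end{abstract}

\maketitle

\section{Introduction}

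In \cite{CB}, Cao and Bickel modified Chatterjee's correlation \cite{Ch21} so that its largest value indicates a nondecreasing relationship. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ copies of a pair $(X,Y)$ with marginal cdfs $F,G$. Throughout, $n\ge2$ and $Y$ is not constant. Sort the sample by the $X$ values, breaking ties at random, and write $Y_{(1)},\dots,Y_{(n)}$ for the responses in this order. Let $\hat G$ be the empirical cdf of the responses, $r_i:=n\hat G(Y_{(i)})$, and $l_i:=\#\{j:Y_j\ge Y_{(i)}\}$. Chatterjee's coefficient is
\[
\Cn:=1-\frac{n\sum_{i<n}|r_{i+1}-r_i|}{2\sum_i l_i(n-l_i)}.
\]
Let $\Cm$ be the empirical variance of the isotonic regression of $\hat G(Y)$ on $X$, divided by the empirical variance of $\hat G(Y)$, and let $C_{mon}$ be the same ratio in the population. If all responses are equal, set $\Cn=\Cm=0$. The correlation of Cao and Bickel is
\[
\Cav:=\tfrac12\big(\Cn+\Cm^{1/2}\big).
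\]
Their main theorem \cite[Section 4.2]{CB} says that if $X,Y$ are independent and continuously distributed, then
\begin{equation}\label{eq:CB}
\sqrt n\,\Cav-\tfrac12\sqrt{\log n}\stackrel{d}{\longrightarrow}N(0,23/80).
\end{equation}
The proof converts the isotonic regression of a uniform random permutation into a sum over cycles. This representation is unavailable when $X$ has ties or when $Y$ depends on $X$.

We will see that, with or without independence, normality is governed by the number
\[
\delta_n:=n\,\E\Cm .
\]
The paper has three aims:
\begin{enumerate}
\item To prove a Berry--Esseen bound of order $\delta_n^{-1/2}$ for $\Cav$, under every joint distribution in which $Y$ is not a function of $X$ (Theorem \ref{thm:main}). If $C_{mon}>0$, this order is $n^{-1/2}$.
\item To extend \eqref{eq:CB} to arbitrary $Y$, and to show that its error is bounded above and below by multiples of $(\log n)^{-1/2}$ (Theorem \ref{thm:null}).
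\item To show that under independence a normal limit exists if and only if the nonconstant variable $X$ does not have atoms at both ends of its support (Theorem \ref{thm:ties}).
\end{enumerate}

\section{Relation between $\Cm$ and conic projections}

We may take $X_i=F^{-1}(U_i)$, where $U_i$ is uniform on $(0,1)$ and conditionally independent of $Y_i$ given $X_i$. Sorting by the $U_i$ breaks ties at random. All our statistics are then symmetric functions of the i.i.d.\ variables $Z_i:=(U_i,Y_i)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm.

Let $\Pi$ be the projection onto the cone
\[
\mathcal K:=\{h\in\R^n:h_k\le h_l\text{ whenever }X_k\le X_l\}.
\]
Put $w_k:=\hat G(Y_k)-n^{-1}\sum_l\hat G(Y_l)$ and $\theta:=\Pi w$, and define
\begin{gather}
Q:=|\theta|^2=\max_{h\in\mathcal K}\big(2\langle w,h\rangle-|h|^2\big),\qquad V:=|w|^2/n,\label{eq:Q}\\
A:=\sum_{i<n}|\hat G(Y_{(i+1)})-\hat G(Y_{(i)})|,\qquad B:=\frac{2}{n^3}\sum_il_i(n-l_i).\notag
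\end{gather}
Then $\Cn=1-A/(nB)$ and $T:=n\Cm=Q/V$. So $T$ is the squared norm of a conic projection, and $\delta_n=\E T$ plays the role of a statistical dimension. We also set
\[
S_1:=\sqrt n\,\Cn,\quad S_2:=\sqrt T,\quad q:=\E Q,\quad v:=\Var G(Y),\quad b:=\E|G(Y)-G(Y')|,
\]
where $Y'$ is an independent copy of $Y$.

Fix $p>0$ with $\max_y\p(Y=y)\le1-p$. Unless stated otherwise, $K,c>0$ and the constants in $O(\cdot)$ depend only on $p$, and may change from line to line.

\begin{lemma}\label{lem:basic}
We have $b,v\ge c$, $|\Cn|\le1$, $0\le T\le n$, and $q\le\delta_n\le K(1+q)$. Changing one observation changes $B$ and $V$ by at most $K/n$, and their mixed second differences in two observations are at most $K/n^2$. Moreover,
\[
\|B-b\|_4+\|V-v\|_4\le Kn^{-1/2},\qquad \p(B<b/2\text{ or }V<v/2)\le Ke^{-cn}.
\]
\end{lemma}
\begin{proof}
Cutting on one side of a median splits $\R$ into two half-lines, each containing $Y$ with probability at least $p/2$. Hence, with $Y''$ a third copy, $b=2\p(Y<Y''\le Y')\ge p^3/8$, and $v\ge b^2/2$. Both $B$ and $V$ are $V$-statistics with bounded kernels of degree at most four, and with population values $b$ and $v$. This gives the difference bounds, and the display follows by the bounded differences inequality.

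At most $2\min(l_k,n-l_k)\le4l_k(n-l_k)/n$ consecutive pairs have exactly one response $\ge Y_{(k)}$. Summing over $k$ gives $A\le2nB$, so $|\Cn|\le1$. Finally, $Q\le T\le n$, and $T\le2Q/v$ when $V\ge v/2$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For Gaussian vectors, normal approximation of squared conic projections, at a rate given by the statistical dimension, is due to Goldstein et al.\ \cite{GNP}. Han et al.\ \cite{HSS} extended it to likelihood ratio statistics under convex constraints, using Chatterjee's second order Poincar\'e inequality \cite{Ch09}. These results are the model for Theorem \ref{thm:main}. Their proofs use Gaussian calculus, whereas here $w$ is a vector of ranks, the cone is random, and the conditional law of $Y$ is arbitrary.
\item For $\Cn$ alone, asymptotic normality was proved by Chatterjee \cite{Ch21} under independence, by Lin and Han \cite{LH} for continuous laws, and by Kroll \cite{Kr} in general. These papers do not treat $\Cm$. Siburg \cite{Si} has recently proposed a different monotone version of Chatterjee's coefficient and proved consistency of its estimate.
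\item Our use of Stein's method on a product space follows \cite{Ch08,DH}, and the smoothing step is the standard one of \cite{RR}. The ingredient particular to our problem is Lemma \ref{lem:iso}, a deterministic stability property of isotonic regression. For earlier contraction properties of isotonic regression, see \cite{YB}.
\end{enumerate}
\end{remark}

\section{The case of general $(X,Y)$}

Let $d_{Kol}$ denote Kolmogorov distance. Let $\Delta(W)$ be the Kolmogorov distance from $W$ to the normal law with the same mean and variance.

\begin{theorem}\label{thm:main}
Let $(X,Y)$ have any joint distribution with $Y$ not constant. For $a_1,a_2\in[-1,1]$, let $S:=\sqrt n\,(a_1\Cn+a_2\Cm^{1/2})$ and $\sigma_n^2:=\Var S$.
\begin{enumerate}
\item[(a)] With $K$ depending only on $p$, we have $\sigma_n\le K$ and
\[
\Delta(S)\le\frac{K}{\sigma_n^3\sqrt{\delta_n}}.
\]
\item[(b)] Suppose $a_1\ne0$ and $Y$ is not a.s.\ a measurable function of $X$. There is $K'$, depending only on $a_1$ and the law of $(X,Y)$, such that $\sigma_n\ge1/K'$ whenever $\delta_n\ge K'$, and such that for all $n$,
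\[
\Delta(S)\le K'/\sqrt{\delta_n}.
\]
In particular, this holds for $S=\sqrt n\,\Cav$.
\end{enumerate}
\end{theorem}

We deduce the theorem from three propositions, which require some notation. For a function $W$ of $Z=(Z_1,\dots,Z_n)$, let $\E_jW$ be its integral over $Z_j$, and let $\nabla_jW:=W-\E_jW$. If $W=\sum_IW_I$ is the Hoeffding decomposition, then $\nabla_jW=\sum_{I\ni j}W_I$. The Efron--Stein inequality reads
\begin{equation}\label{eq:ES}
\Var W\le\En(W):=\E|\nabla W|^2=\sum_I|I|\,\E W_I^2\le\sum_j\E(W-W^j)^2,
\end{equation}
where $W^j$ is any variable not depending on $Z_j$.

Let $0<\ep\le1$. Call a vector $\psi=\psi(Z)\in\R^n$ \emph{$\ep$-stable} if there are variables $\psi_j^i$ not depending on $Z_i$ such that, with $H_{ij}:=|\psi_j-\psi_j^i|$,
\begin{equation}\label{eq:stable}
\begin{gathered}
\max_j|\psi_j|\le K\ep,\qquad\|H\|_{op}\le K\ep\qquad\text{a.s.},\\
\E|\psi|^2\le K,\qquad\E\sum_i\Big(\sum_jH_{ij}^2\Big)^2\le K\ep^2.
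\end{gathered}
\end{equation}
Call $W$ \emph{$\ep$-regular} if $\E|\nabla W-\psi|^2\le K\ep^2$ for some $\ep$-stable $\psi$. Up to the value of $K$, regularity is preserved by increasing $\ep$, by multiplying by a bounded constant, and by adding two regular statistics. Any $W$ with $\En(W)\le K\ep^2$ is $\ep$-regular, with $\psi=0$.

\begin{prop}\label{prop:stein}
Let $W$ be $\ep$-regular with mean $0$ and variance $\sigma^2$. Then $\sigma\le K$ and $\Delta(W)\le K\ep/\sigma^3$. Also, for $g\in C^2(\R)$ with bounded first and second derivatives,
\begin{equation}\label{eq:smooth}
|\E[Wg(W)-\sigma^2g'(W)]|\le K\ep\,(\|g'\|_\infty+\|g''\|_\infty).
\end{equation}
\end{prop}

\begin{prop}\label{prop:regular}
We have $\Var S_1\le K$. If $q\ge1$, there is a $q^{-1/2}$-regular $S^*$ with $\p(S\ne S^*)\le Kq^{-2}$ and $\|S-S^*\|_2\le Kq^{-1/2}$.
\end{prop}

\begin{prop}\label{prop:cov}
There is a centered variable $D$ with variance $\nu_n\le1$ such that
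\[
\Cov(S_1,D)=2\nu_n/b+O(n^{-1/2}),
\]
and $\Cov(S_2,D)=O(q^{-1/2})$ if $q\ge1$. For a fixed law, $\nu_n$ tends to a limit $\nu$, which is positive unless $Y$ is a.s.\ a function of $X$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $q<1$, then $\Var S_2\le\delta_n\le K$, so $\sigma_n\le K$ and (a) is trivial. Let $q\ge1$ and $\ep:=q^{-1/2}\le K\delta_n^{-1/2}$. The means of $S$ and $S^*$ differ by at most $K_0\ep$, say, and so do their standard deviations. Thus $\sigma_n\le K$. If $\sigma_n\le2K_0\ep$, then (a) is again trivial. Otherwise $S^*$ has standard deviation at least $\sigma_n/2$, and the normal laws matching $S$ and $S^*$ are within $K\ep/\sigma_n$ of each other. Hence
\[
\Delta(S)\le\p(S\ne S^*)+\Delta(S^*)+K\ep/\sigma_n\le K\ep/\sigma_n^3.
\]
For (b), if $\delta_n$ is large enough then so are $n$ and $q$, and
\[
\sigma_n\ge|\Cov(S,D)|\ge2|a_1|\nu_n/b-Kq^{-1/2}\ge|a_1|\nu/b.
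\]
In this case apply (a). In the remaining case use $\Delta(S)\le1$.
\end{proof}

\begin{remark}
Since its constant depends only on $p$, part (a) applies to laws which vary with $n$. Some growth of $\delta_n$ is necessary. Indeed, $S_2$ is nonnegative with mean at most $\sqrt{\delta_n}$, so $\Delta(S_2)\ge\Phi(-\sqrt{\delta_n/\Var S_2})$, where $\Phi$ is the standard normal cdf. Thus if $\Var S_2$ stays away from zero, then $\Delta(S_2)\to0$ if and only if $\delta_n\to\infty$.
\end{remark}

\subsection{Regular statistics}

\begin{proof}[Proof of Proposition \ref{prop:stein}]
The bound $\sigma\le K$ follows from \eqref{eq:ES}. We may assume $\sigma>0$. For $t\in(0,1)$, let $\eta_1,\dots,\eta_n$ be independent Bernoulli$(t)$ variables and let $Z'$ be a copy of $Z$, with $Z,Z',\eta$ independent. Put $\tilde Z_i:=Z_i$ if $\eta_i=1$ and $\tilde Z_i:=Z_i'$ otherwise. Note that $\tilde Z$ has the law of $Z$ and is independent of $\eta$. The operator
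\[
\mathsf P_jf:=\int_0^1t^{-1}\,\E[\eta_jf(\tilde Z)\mid Z]\,dt=\int_0^1\E[f(\tilde Z)\mid Z,\eta_j=1]\,dt
\]
is a positive contraction of $L^2$, and
\[
u_j:=\mathsf P_j\nabla_jW=\sum_{I\ni j}W_I/|I|.
\]
Thus $\sum_ju_j=W$, $\E_ju_j=0$ and $\E|u|^2\le\sigma^2$. Let $g$ be $C^1$ with bounded derivative. Since $W-\nabla_jW$ does not depend on $Z_j$,
\[
\E Wg(W)=\E\sum_ju_j\big(g(W)-g(W-\nabla_jW)\big).
\]
Replace $\nabla_jW$ by $\psi_j$ inside $g$, and then replace $u_j$ by $\mathsf P_j\psi_j$. By Cauchy--Schwarz and regularity,
\begin{equation}\label{eq:replace}
\E Wg(W)=\E\sum_j(\mathsf P_j\psi_j)\big(g(W)-g(W-\psi_j)\big)+O(\ep\|g'\|_\infty).
\end{equation}
Let $\Gamma:=\sum_j\psi_j\mathsf P_j\psi_j$ and $\Gamma^+:=\sum_j|\psi_j|\,\mathsf P_j|\psi_j|$. Then $\E\Gamma^+\le K$, and taking $g(x)=x$ in \eqref{eq:replace} gives $\E\Gamma=\sigma^2+O(\ep)$.

We claim that $\Gamma$ and $\Gamma^+$ have standard deviation $O(\ep)$. Let a tilde denote evaluation at $\tilde Z$, and let $\Gamma_t:=\sum_j\eta_j\psi_j\tilde\psi_j$. The variable $\sum_{j\ne i}\eta_j\psi_j^i\tilde\psi_j^i$ does not depend on $(Z_i,Z_i',\eta_i)$, and it differs from $\Gamma_t$ by at most
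\[
\eta_i|\psi_i\tilde\psi_i|+\sum_jH_{ij}\eta_j|\tilde\psi_j|+\sum_j\tilde H_{ij}\eta_j|\psi_j|+\sum_j\eta_jH_{ij}\tilde H_{ij}.
\]
Square each term, sum over $i$, and take expectations. By \eqref{eq:stable}, each of the first three contributes at most $K\ep^2t\,\E|\psi|^2$. By Cauchy--Schwarz, the last contributes at most
\[
\E\sum_i\Big(\sum_j\eta_jH_{ij}^2\Big)^2\le t\,\E\sum_i\Big(\sum_jH_{ij}^2\Big)^2.
\]
Hence $\Var\Gamma_t\le K\ep^2t$ by \eqref{eq:ES}. Since $\Gamma=\int_0^1t^{-1}\E[\Gamma_t\mid Z]\,dt$, Minkowski's inequality proves the claim for $\Gamma$. The vector $(|\psi_j|)_j$ is also $\ep$-stable, which gives the claim for $\Gamma^+$.

Let $\ep_1=K\ep$ be the bound on $|\psi_j|$, and let $\omega(x):=\sup_{|s|\le\ep_1}|g'(x+s)-g'(x)|$. The sum in \eqref{eq:replace} is within $\omega(W)\Gamma^+$ of $g'(W)\Gamma$. By the claim,
\begin{equation}\label{eq:omega}
|\E[Wg(W)-\sigma^2g'(W)]|\le K\big(\ep\|g'\|_\infty+\E\omega(W)\big).
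\end{equation}
This implies \eqref{eq:smooth}.

Now fix $z\in\R$ and $\lambda\ge\ep_1$. Let $h$ be $1$ on $(-\infty,z]$, $0$ on $[z+\lambda,\infty)$, and linear in between. Let $g$ be the bounded solution of $\sigma^2g'(x)-xg(x)=h(x)-\E h(\sigma N)$, where $N$ is standard normal. As $h$ is an average of indicators of half-lines, the usual bounds \cite[Lemma 2.3]{CGS} give $|g|\le\sigma^{-1}$ and $|g'|\le\sigma^{-2}$. The equation for $g$ then gives
\[
\sigma^2\omega(x)\le\ep_1(|x|\sigma^{-2}+\sigma^{-1})+(\ep_1/\lambda)\ind(z-\lambda<x\le z+2\lambda).
\]
The variable $W$ lies in the last interval with probability at most $2\Delta(W)+3\lambda/\sigma$. Insert this in \eqref{eq:omega} and take the supremum over $z$, to get
\[
\Delta(W)\le\frac\lambda\sigma+\frac{K\ep}{\sigma^3}+\frac{K\ep}{\lambda\sigma^2}\Delta(W).
\]
Take $\lambda$ to be a large constant times $\ep/\sigma^2$. Then $\lambda\ge\ep_1$ and the last term is at most $\Delta(W)/2$, which finishes the proof.
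\end{proof}

The next lemma lets us check regularity by deleting observations. Call $\psi$ \emph{equivariant} if $\psi_j$ is a function of $Z_j$ and of the unordered remaining observations, with the same function for every $j$.

\begin{lemma}\label{lem:delete}
Let $\psi$ be equivariant and $\ep$-stable. Suppose $\E\sum_j(W-W^j-\psi_j)^2\le K\ep^2$, where $W^j$ does not depend on $Z_j$. Then $W$ is $\ep$-regular.
\end{lemma}
\begin{proof}
Let $\phi_j:=\E_j\psi_j-\E\psi_j$. Then
\[
\nabla_jW=(\psi_j-\E\psi_j)-\phi_j+\nabla_j(W-W^j-\psi_j).
\]
As $\psi-\E\psi$ is $\ep$-stable, it suffices to show $\sum_j\E\phi_j^2\le K\ep^2$. By equivariance, $\phi_j=\sum_{I\not\ni j}\varphi_I$, with Hoeffding components $\varphi_I$ that do not depend on $j$. The identity $n(n-|I|)=(n-|I|)^2+|I|(n-|I|)$ therefore gives
\begin{equation}\label{eq:center}
n\sum_j\E\phi_j^2=\Var\Big(\sum_j\phi_j\Big)+\sum_j\En(\phi_j).
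\end{equation}
By \eqref{eq:ES} and the bound on $\|H\|_{op}$,
\begin{gather*}
\sum_j\En(\phi_j)\le\sum_j\En(\psi_j)\le\E\sum_{i,j}H_{ij}^2\le Kn\ep^2,\\
\Var\Big(\sum_j\psi_j\Big)\le\E\sum_i\Big(\sum_jH_{ij}\Big)^2\le Kn\ep^2.
\end{gather*}
Also, by Cauchy--Schwarz,
\[
\E\Big(\sum_j\nabla_j\psi_j\Big)^2=\sum_I\E\Big(\sum_{j\in I}(\psi_j)_I\Big)^2\le\sum_j\En(\psi_j).
\]
Since $\sum_j\phi_j$ equals $\sum_j\psi_j-\sum_j\nabla_j\psi_j$ up to a constant, the right side of \eqref{eq:center} is at most $Kn\ep^2$.
\end{proof}

\subsection{Stability of isotonic regression}

In the following lemma, each coordinate is perturbed separately by an amount of order one. It is essential that the bounds contain no factor of $\log n$, because $\delta_n$ is only of order $\log n$ in the setting of \eqref{eq:CB}.

\begin{lemma}\label{lem:iso}
Let $y,y^1,\dots,y^n\in[-1,1]^n$ satisfy $|y^i_k-y_k|\le2/n$ for $k\ne i$. Put $M_{ik}:=|(\Pi y^i)_k-(\Pi y)_k|$ and $M_i:=\max_kM_{ik}$. Then, for an absolute constant $K$,
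\[
\max_i\sum_kM_{ik}\le4,\qquad\|M\|_{op}\le K,\qquad\sum_iM_i^2\le K.
\]
\end{lemma}
\begin{proof}
Relabel so that $X_1\le\dots\le X_n$. On each of its level sets, $\Pi y$ equals the average of $y$. So $\Pi y=Jy$, where $J$ is one of the finitely many matrices which average over the blocks of a partition into intervals. Since $\Pi$ is continuous, it is piecewise affine along any segment, and
\begin{equation}\label{eq:path}
\Pi y'-\Pi y=\int_0^1J_t(y'-y)\,dt
\end{equation}
for such matrices $J_t$. It follows that $M_{ik}\le2/n+2\int_0^1|I_t|^{-1}\ind(k\in I_t)\,dt$, for some intervals $I_t$ containing $i$. Hence for $x\in\R^n$,
\[
\sum_kM_{ik}|x_k|\le4x_i^*,\qquad x_i^*:=\max_{\text{intervals }I\ni i}\frac1{|I|}\sum_{k\in I}|x_k|.
\]
Taking $x\equiv1$ gives the first bound. The Hardy--Littlewood maximal inequality $|x^*|\le K|x|$ gives the second.

For the third, \eqref{eq:path} shows that $\Pi$ is a contraction in the maximum norm. At a cost of $2/n$ in each $M_i$, we may therefore assume that $y^i$ differs from $y$ only in coordinate $i$. By reversing order and sign, it is enough to sum over those $i$ with $y_i^i\ge y_i$. For such $i$, \eqref{eq:path} shows that $\Pi y^i-\Pi y$ is nonnegative, has sum at most $2$, and is largest at $i$. Write $z:=\Pi y\in[-1,1]^n$. As $\Pi y^i$ is nondecreasing,
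\begin{equation}\label{eq:mass}
\sum_{k=i}^n(z_i+M_i-z_k)_+\le2.
\end{equation}

Set $z_{n+1}:=2$. For every $i\le n$, let $k(i)\le n+1$ be the least $k>i$ with $(k-i)(z_k-z_i)\ge1$, and put $\ell_i:=k(i)-i$. By minimality, $z_k-z_i\le2/\ell_i$ for $i\le k<k(i)$. So \eqref{eq:mass} gives $M_i\le4/\ell_i$, and it remains to bound $\sum_{i\le n}\ell_i^{-2}$.

Put $k(n+1):=n+1$. The map $k(\cdot)$ is nondecreasing, because lowering $i$ increases $(k-i)(z_k-z_i)$. Let $i_0:=1$, $i_{s+1}:=k(i_s)$ and $\mu_s:=z_{i_{s+2}}-z_{i_s}$. For $i_s\le i<i_{s+1}$ we have $i_{s+1}\le k(i)\le i_{s+2}$. Thus $\ell_i\ge i_{s+1}-i$ and $1/\ell_i\le z_{k(i)}-z_i\le\mu_s$, so
\[
\sum_{i_s\le i<i_{s+1}}\ell_i^{-2}\le\int_0^\infty\min(\mu_s,1/x)^2\,dx=2\mu_s.
\]
Finally, $\sum_s\mu_s\le2(z_{n+1}-z_1)\le6$.
\end{proof}

\subsection{Regularity of the correlation}

For a set $I$ of deleted indices and $k\notin I$, let
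\[
w_k^I:=\frac1n\sum_{l\notin I}\ind(Y_l\le Y_k)-\frac1{n^2}\sum_{l,l'\notin I}\ind(Y_l\le Y_{l'})\in[-1,1].
\]
Then $w^\emptyset=w$, and for distinct $i,j,k$,
\begin{equation}\label{eq:w}
|w_k-w_k^j|\le2/n,\qquad|w_k-w_k^i-w_k^j+w_k^{ij}|\le2/n^2.
\end{equation}
Let $(\theta_k^j)_{k\ne j}$ be the isotonic regression of $(w_k^j)_{k\ne j}$ on $(X_k)_{k\ne j}$, and let $Q^j:=\sum_{k\ne j}(\theta_k^j)^2$. Extend $\theta^j$ to a vector in $\mathcal K$ by giving index $j$ the value of a neighbor, choosing one tied with $X_j$ if there is any. Set $w_j^j:=\theta_j^j$. The added residual is zero, so $\theta^j=\Pi w^j$. Thus Lemma \ref{lem:iso} applies to $M_{jk}:=|\theta_k-\theta_k^j|$. Define
\begin{align*}
\psi_j&:=2w_j\theta_j-\theta_j^2+2\sum_{k\ne j}(w_k-w_k^j)\theta_k,\\
\psi_j^i&:=2w_j^i\theta_j^i-(\theta_j^i)^2+2\sum_{k\ne i,j}(w_k^i-w_k^{ij})\theta_k^i\quad(i\ne j),\qquad\psi_j^j:=0.
\end{align*}
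Neither $Q^i$ nor $\psi^i_j$ depends on $Z_i$.

\begin{lemma}\label{lem:Q}
For $i\ne j$,
\begin{equation}\label{eq:Qapprox}
|Q-Q^j-\psi_j|\le8M_j,\qquad|\psi_j-\psi_j^i|\le4M_{ij}+28/n.
\end{equation}
If $q\ge1$, then $Q/\sqrt q$ is $q^{-1/2}$-regular, and
\begin{equation}\label{eq:Qmom}
|Q-Q^j|\le K,\qquad\sum_j(Q-Q^j)^2\le K(1+Q),\qquad\|Q-q\|_4\le K\sqrt q.
\end{equation}
\end{lemma}
\begin{proof}
The objective in \eqref{eq:Q} exceeds the corresponding objective for $Q^j$ by
\[
\Psi_j(h):=2w_jh_j-h_j^2+2\sum_{k\ne j}(w_k-w_k^j)h_k.
\]
Evaluating each objective at the maximizer of the other gives $\Psi_j(\theta^j)\le Q-Q^j\le\Psi_j(\theta)=\psi_j$. With \eqref{eq:w}, this proves the first bound in \eqref{eq:Qapprox}. For the second, write
\begin{multline*}
\psi_j-\psi_j^i=2(w_j\theta_j-w_j^i\theta_j^i)-(\theta_j^2-(\theta_j^i)^2)+2(w_i-w_i^j)\theta_i\\
+2\sum_{k\ne i,j}\Big((w_k-w_k^j)(\theta_k-\theta_k^i)+(w_k-w_k^i-w_k^j+w_k^{ij})\theta_k^i\Big),
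\end{multline*}
and use \eqref{eq:w} and $\sum_kM_{ik}\le4$.

Next, $|\psi_j|\le3|\theta_j|+4\sqrt{Q/n}$, so $|\psi_j|\le7$ and $|\psi|^2\le50Q$. Let $H_{ij}:=|\psi_j-\psi_j^i|$. By \eqref{eq:Qapprox} and Lemma \ref{lem:iso}, $\|H\|_{op}\le K$ and $\sum_jH_{ij}^2\le K(\psi_i^2+M_i+1/n)$. Hence
\[
\sum_i\Big(\sum_jH_{ij}^2\Big)^2\le K(1+Q).
\]
So the equivariant vector $\psi/\sqrt q$ is $q^{-1/2}$-stable. Since $\sum_jM_j^2\le K$, Lemma \ref{lem:delete} gives regularity. The first two bounds in \eqref{eq:Qmom} also follow.

For the last bound, let $\xi:=Q-q$. By \eqref{eq:ES}, $\E\xi^2\le Kq$ and
\[
\Var(\xi^2)\le K\,\E[(1+\xi^2)(1+Q)]\le K(q^2+\E|\xi|^3)\le Kq^2+K(q\,\E\xi^4)^{1/2}.
\]
This implies $\E\xi^4\le Kq^2$.
\end{proof}

\begin{lemma}\label{lem:A}
The statistics $A/\sqrt n$, $\sqrt nB$ and $\sqrt nV$ are $n^{-1/2}$-regular. There are $A^j\in[0,n]$ not depending on $Z_j$ with $|A-A^j|\le4$.
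\end{lemma}
\begin{proof}
Join the observations outside $I$ into a path, in the order of the $U$ values, and let
\[
A^I:=\frac1n\sum_{l\notin I}\ \sum_{\text{edges }\{k,k'\}}\ind(Y_k\wedge Y_{k'}<Y_l\le Y_k\vee Y_{k'}).
\]
Then $A^\emptyset=A$. One deletion removes one index $l$ and adds or removes at most three edges, so it changes $A^I$ by at most $4$. Suppose $i\ne j$ are not adjacent in the full path. Then deleting $j$ alters the same edges whether or not $i$ has been deleted. So $A-A^i-A^j+A^{ij}$ only involves the terms in which $l$ is one of $i,j$ and the edge is altered by deleting the other. It is thus at most $6/n$ in absolute value.

Use the vector $(A-A^j)_j$, with comparison variables $A^i-A^{ij}$ for $i\ne j$ and $0$ for $i=j$. Each row and column of the resulting matrix $H$ has at most three entries above $6/n$, and these are at most $8$. After division by $\sqrt n$, \eqref{eq:stable} holds with $\ep=n^{-1/2}$, and Lemma \ref{lem:delete} applies.

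For $W=\sqrt nB$ or $\sqrt nV$, use the vector of first order Hoeffding components $W_{\{j\}}$. They are $O(n^{-1/2})$ and we may take $H$ diagonal, so this vector is $n^{-1/2}$-stable. By Lemma \ref{lem:basic},
\[
\sum_j\E(\nabla_jW-W_{\{j\}})^2=\sum_{|I|\ge2}|I|\,\E W_I^2\le\sum_{i\ne j}\E(\nabla_i\nabla_jW)^2\le K/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Assume $q\ge1$ in all statements about $S_2$. Define
\[
f_1(x,y):=1-\frac{x}{y\vee(b/2)},\qquad f_2(x,y):=\Big(\frac{x\vee(1/2)}{y\vee(v/2)}\Big)^{1/2},
\]
and let $S_1^*:=\sqrt nf_1(A/n,B)$ and $S_2^*:=\sqrt qf_2(Q/q,V)$. All of $S_1,S_2,S_1^*,S_2^*$ are $O(\sqrt n)$. Outside the exponentially unlikely event of Lemma \ref{lem:basic}, we have $S_1=S_1^*$ and $|S_2-S_2^*|\le K\sqrt q\,\ind(Q<q/2)$. By \eqref{eq:Qmom}, $\p(Q<q/2)\le Kq^{-2}$. As $q\le n$, the statistic $S^*:=a_1S_1^*+a_2S_2^*$ is as close to $S$ as claimed.

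Up to constants, the linear parts of $S_1^*$ and $S_2^*$ are
\[
L_1:=-\frac{A}{b\sqrt n}+\frac{\E A}{b^2\sqrt n}B,\qquad L_2:=\frac{Q}{2\sqrt{qv}}-\frac{\sqrt q}{2v^{3/2}}V.
\]
By Lemmas \ref{lem:Q} and \ref{lem:A}, $L_1$ is $n^{-1/2}$-regular and $L_2$ is $q^{-1/2}$-regular. Let $R:=S_2^*-L_2$, and let $R^j$ be the same function of $(Q^j,\E_jV)$. Where they exist, the partial derivatives of $f_2$ at $(x,y)$ are within $K(|x-1|+|y-v|)$ of their values at $(1,v)$. Put $\zeta:=|Q/q-1|+|V-v|+1/q$, so that $\|\zeta\|_4\le Kq^{-1/2}$. Changing one argument at a time gives
\[
|R-R^j|\le K\sqrt q\,\zeta\,\big(|Q-Q^j|/q+1/n\big).
\]
So \eqref{eq:ES} and \eqref{eq:Qmom} give $\En(R)\le K\,\E[\zeta^2(1+Q/q)]\le K/q$.

The same argument applies to $f_1$ around $(\E A/n,b)$, with $n$ in place of $q$. Here we use $\sum_j(A-A^j)^2\le16n$, and $\|A-\E A\|_4\le K\sqrt n$ by bounded differences. It gives $\En(S_1^*-L_1)\le K/n$. Thus $S^*$ is $q^{-1/2}$-regular. We have also shown that
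\begin{equation}\label{eq:linear}
\Var(S_1-L_1)\le K/n,\qquad\Var(S_2-L_2)\le K/q,
\end{equation}
and in particular $\Var S_1\le K$.
\end{proof}

\subsection{A lower bound for the variance}

To rule out cancellation between $S_1$ and $S_2$, we isolate the interaction of neighboring responses. Given $U:=(U_1,\dots,U_n)$, the $Y_{(i)}$ are independent. Define
\begin{gather*}
\chi_i(t):=\ind(Y_{(i)}\ge t)-\p(Y_{(i)}\ge t\mid U),\\
\kappa_i:=\int\chi_i\chi_{i+1}\,dG,\qquad D:=\frac1{\sqrt n}\sum_{i<n}\kappa_i.
\end{gather*}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
We have $|\kappa_i|\le1$. Fix $i$, and call a variable \emph{free} if, given $U$, it is a sum of terms each of which omits $Y_{(i)}$ or $Y_{(i+1)}$. Free variables are orthogonal to $\kappa_i$. In particular, $\E D=0$ and $\nu_n=n^{-1}\sum_{i<n}\E\kappa_i^2\le1$.

By Lemma \ref{lem:basic}, $B$ and $V$ are within $K/n^2$ of free variables. Let $j,j'$ be the indices of the $i$th and $(i+1)$th observations in the order. Then $Q^j+\psi_j^{j'}$ is free, and by \eqref{eq:Qapprox} it is within $K(M_j+M_{j'}+1/n)$ of $Q$. Since $\sum_jM_j\le K\sqrt n$, we get $|\E DQ|\le K$. Hence $\Cov(L_2,D)=O(q^{-1/2})$.

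Write each summand of $A$ as an average over $l$, as in the proof of Lemma \ref{lem:A}. This shows that the summands other than the $i$th add up to a free variable, with an error of at most $2/n$. The $i$th summand is within $2\|\hat G-G\|_\infty$ of
\[
|G(Y_{(i+1)})-G(Y_{(i)})|=\int\big(\ind(Y_{(i+1)}\ge t)-\ind(Y_{(i)}\ge t)\big)^2\,dG(t),
\]
which is $-2\kappa_i$ plus a free variable. As $\E\|\hat G-G\|_\infty\le Kn^{-1/2}$, we get $\E\kappa_iA=-2\E\kappa_i^2+O(n^{-1/2})$. Hence $\Cov(L_1,D)=2\nu_n/b+O(n^{-1/2})$. Both covariance claims now follow from \eqref{eq:linear}.

Let $c_u(s,t):=\Cov(\ind(Y_1\ge s),\ind(Y_1\ge t)\mid U_1=u)$, viewed as an element of $L^2(G\otimes G)$. Then
\[
\nu_n=\frac1n\,\E\sum_{i<n}\langle c_{U_{(i)}},c_{U_{(i+1)}}\rangle.
\]
If $u\mapsto c_u$ is continuous on $[0,1]$, this tends to $\nu:=\int_0^1\langle c_u,c_u\rangle\,du$. The general case follows by approximation, since by Cauchy--Schwarz the underlying bilinear form on $L^2([0,1];L^2(G\otimes G))$ has norm at most one. Finally, $\langle c_u,1\rangle=\Var(G(Y_1)\mid U_1=u)$. So $\nu=0$ forces $G(Y)$ to be a function of $X$, and $Y=G^{-1}(G(Y))$ a.s.
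\end{proof}

\subsection{The case $C_{mon}>0$}

Theorem \ref{thm:main} is centered at the mean, as are the limit theorems of \cite{LH}. The next result shows that when $C_{mon}>0$, the rate in part (b) is $n^{-1/2}$ and the isotonic term adds no asymptotic bias to that of $\Cn$.

\begin{prop}
We always have $\delta_n\ge v\,nC_{mon}-K$. For a fixed law with $C_{mon}>0$, we have $\E\Cm^{1/2}=C_{mon}^{1/2}+o(n^{-1/2})$.
\end{prop}
\begin{proof}
For nondecreasing $h:\R\to[-1,1]$, let $\mathcal L_n(h):=n^{-1}\sum_k(2w_kh(X_k)-h(X_k)^2)$. Define $\mathcal L_n^0$ in the same way with $G(Y_k)-\E G(Y)$ in place of $w_k$, and let $\mathcal L:=\E\mathcal L_n^0$. Let $\hat g$ and $g$ maximize $\mathcal L_n$ and $\mathcal L$. By the properties of projections,
\[
\mathcal L_n(\hat g)=Q/n,\qquad\mathcal L(g)=vC_{mon},\qquad\mathcal L(g)-\mathcal L(h)\ge\E(h(X)-g(X))^2.
\]
Now $\mathcal L_n(g)$ is a $V$-statistic with bounded kernel and population value $\mathcal L(g)$. So $\delta_n\ge q\ge n\E\mathcal L_n(g)\ge v\,nC_{mon}-K$.

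The functions $h$ form a bounded Donsker class, and hence so do $|h-g|$ and the summands of $\mathcal L_n^0$ \cite[Theorem 2.7.5 and Section 2.10]{VW}. Also, $\max_k|w_k-G(Y_k)+\E G(Y)|=O_P(n^{-1/2})$. It follows that $\sup_h|\mathcal L_n(h)-\mathcal L(h)|=o_P(1)$. So $\hat g-g$ tends to zero in probability, both in $L^2(F)$ and in the empirical $L^1$ norm. By asymptotic equicontinuity,
\[
0\le\mathcal L_n(\hat g)-\mathcal L_n(g)\le(\mathcal L_n^0-\mathcal L)(\hat g)-(\mathcal L_n^0-\mathcal L)(g)+o_P(n^{-1/2})=o_P(n^{-1/2}).
\]
By the central limit theorem for $V$-statistics and the delta method, $\sqrt n(\Cm^{1/2}-C_{mon}^{1/2})$ has a centered, possibly degenerate, normal limit. It is tight, and it has bounded variance by Theorem \ref{thm:main}(a). So it is bounded in $L^2$, and its mean tends to zero.
\end{proof}

\section{The independent case}

From now on $X,Y$ are independent, constants may depend on their laws, and $S=\sqrt n\,\Cav=(S_1+S_2)/2$. Let
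\[
\tau^2:=\frac{4\nu}{b^2}=\frac4{b^2}\iint\Cov\big(\ind(Y\ge s),\ind(Y\ge t)\big)^2\,dG(s)\,dG(t)>0.
\]
This is the limiting null variance of $S_1$ found in \cite{Ch21}. For continuous $Y$ we have $b=1/3$ and $\nu=1/90$, so $\tau^2=2/5$.

\subsection{The exact rate for continuous $X$}

\begin{theorem}\label{thm:null}
Let $X$ be continuously distributed and independent of $Y$, and let $\sigma_0^2:=\tau^2/4+3/16$. For all large $n$,
\[
\frac{c}{\sqrt{\log n}}\le d_{Kol}\Big(\sqrt n\,\Cav-\tfrac12\sqrt{\log n},\ N(0,\sigma_0^2)\Big)\le\frac{K}{\sqrt{\log n}}.
\]
If $Y$ is also continuously distributed, then $\sigma_0^2=23/80$.
\end{theorem}

In view of Theorem \ref{thm:main}, the main task is to compute two moments. The first lemma is an $L^2$ form of a known expansion (see \cite{An} for continuous $Y$), and it holds for any $X$.

\begin{lemma}\label{lem:S1}
We have $\nu_n=(1-1/n)\nu$ and $\|S_1-2D/b\|_2\le Kn^{-1/2}$.
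\end{lemma}
\begin{proof}
The $Y_{(i)}$ are now i.i.d., which gives the first claim. With $\bar\chi:=n^{-1}\sum_i\chi_i$, we have $B=2\int(n^{-1}\sum_i\chi_i^2-\bar\chi^2)\,d\hat G$ and $A=\int\sum_{i<n}(\chi_{i+1}-\chi_i)^2\,d\hat G$. Therefore
\[
B-\frac An=\frac{2D}{\sqrt n}+\frac2{n^2}\sum_{i<n}\sum_l\big((\chi_i\chi_{i+1})(Y_{(l)})-\kappa_i\big)+\int\Big(\frac{\chi_1^2+\chi_n^2}n-2\bar\chi^2\Big)d\hat G.
\]
The last term is $O(1/n)$ in $L^2$ by the Dvoretzky--Kiefer--Wolfowitz inequality. In the double sum, $O(n)$ terms have $l\in\{i,i+1\}$. Each of the others vanishes when any one of its three responses is integrated out, so two of them are orthogonal unless they involve the same three responses. Thus the middle term is also $O(1/n)$ in $L^2$. Now use $\Cn=(B-A/n)/B$, $\|D\|_4\le K$, and Lemma \ref{lem:basic}.
\end{proof}

For $T$ we use the Bohnenblust--Spitzer identity \cite{St}, following \cite{CB}. It says that for $x\in\R^n$ and a uniform random permutation $\pi$, the squared norm of the isotonic regression of $(x_{\pi(1)},\dots,x_{\pi(n)})$ has the same law as
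\begin{equation}\label{eq:BS}
\sum_{\text{cycles }C\text{ of }\pi}\frac1{|C|}\Big(\sum_{i\in C}x_i\Big)^2.
\end{equation}
It is stated there for coordinates that are linearly independent over $\mathbb Z$, and extends to all $x$ by continuity. The formula for the conditional mean below is a special case of \cite{SGP}.

\begin{lemma}\label{lem:T}
If $X$ is continuously distributed, then $\E T=\log n+\gamma-1+o(1)$, where $\gamma$ is Euler's constant, and $\Var T=3\log n+O(1)$.
\end{lemma}
\begin{proof}
Condition on the unordered responses. By Lemma \ref{lem:basic}, it suffices to prove both estimates conditionally, uniformly on $\{V\ge v/2\}$. Then $T$ has the law of \eqref{eq:BS}, where $x$ lists the values of $w/\sqrt V$. These satisfy $\sum x_i=0$, $\sum x_i^2=n$ and $|x_i|\le K$. Write $m_{211}:=\E x_{\pi(1)}^2x_{\pi(2)}x_{\pi(3)}$, and so on. The two constraints give
\begin{gather*}
m_{11}=-\frac1{n-1},\qquad m_{22}=\frac{n-m_4}{n-1},\qquad m_{31}=-\frac{m_4}{n-1},\\
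m_{211}=\frac{2m_4-n}{(n-1)(n-2)},\qquad m_{1111}=-\frac{3m_{211}}{n-3}.
\end{gather*}
Let $s_k$ be the sum of the first $k$ values $x_{\pi(i)}$, and $s_l'$ the sum of the next $l$. Then $\E s_k^2/k=\alpha_k:=(n-k)/(n-1)$, $\E s_k^4/k^2=3+O(1/k+k/n)$, and
\begin{align*}
\frac{\E s_k^2s_l'^2}{kl}&=m_{22}+(k+l-2)m_{211}+(k-1)(l-1)m_{1111}\\
&=\alpha_k\alpha_l+O(1/n+kl/n^2).
\end{align*}
The expected number of $k$-cycles is $1/k$. The expected number of ordered pairs of distinct cycles with lengths $k,l$ is $\ind(k+l\le n)/(kl)$. By symmetry,
\[
\E T=\sum_{k\le n}\frac{\alpha_k}k=\frac n{n-1}\Big(\sum_{k\le n}\frac1k-1\Big),
\]
and
\[
\Var T=\sum_{k\le n}\frac{\E s_k^4}{k^3}+\sum_{k+l\le n}\frac1{kl}\,O\Big(\frac1n+\frac{kl}{n^2}\Big)-\sum_{\substack{k,l\le n\\k+l>n}}\frac{\alpha_k\alpha_l}{kl}.
\]
The first sum is $3\log n+O(1)$ and the second is $O(1)$. The third is $O(1)$ because $\alpha_k\alpha_l\le kl/(n-1)^2$ when $k+l>n$.
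\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let $\ep:=(\log n)^{-1/2}$. By Lemmas \ref{lem:basic} and \ref{lem:T}, both $q$ and $\delta_n$ are of order $\ep^{-2}$. On $\{V\ge v/2\}$ we have $|T-q/v|\le K(|Q-q|+q|V-v|)$, so $\|T-\delta_n\|_4\le K/\ep$ by \eqref{eq:Qmom}. In the identity
\[
\sqrt T=\sqrt{\delta_n}+\frac{T-\delta_n}{2\sqrt{\delta_n}}-\frac{(\sqrt T-\sqrt{\delta_n})^2}{2\sqrt{\delta_n}},
\]
the last fraction is at most $(T-\delta_n)^2/\delta_n^{3/2}$, which is $O(\ep)$ in $L^2$. Hence $\Var S_2=3/4+O(\ep)$, and
\[
(\E S_2)^2=\delta_n-\Var S_2=\log n+\gamma-7/4+o(1).
\]
By Lemma \ref{lem:S1} and Proposition \ref{prop:cov}, $\E S_1=O(n^{-1/2})$, $\Var S_1=\tau^2+O(n^{-1/2})$ and $\Cov(S_1,S_2)=O(\ep)$. Therefore
\begin{equation}\label{eq:moments}
\E S-\tfrac12\sqrt{\log n}=\tfrac14\big(\gamma-\tfrac74+o(1)\big)\ep,\qquad\Var S=\sigma_0^2+O(\ep).
\end{equation}
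The upper bound now follows from Theorem \ref{thm:main}.

For the lower bound, we show that the shift in \eqref{eq:moments} cannot come from the far tails. Let $W:=S^*-\frac12\sqrt{\log n}$ and $\mu:=\E W$, with $S^*$ as in Proposition \ref{prop:regular}. We have $\p(S\ne S^*)=O(\ep^4)$, and $\E|S-S^*|=O(\ep^3)$ by Cauchy--Schwarz. So for large $n$ we have $\ep/4\le|\mu|\le\ep$, and $\Var W=\sigma_0^2+O(\ep)$.

Fix a smooth, compactly supported $h:\R\to[0,1]$ which equals $1$ on $[-1,1]$. For $m\ge1$, let
\[
\phi_m(x):=xh(x/m)-\sigma_0^2h'(x/m)/m.
\]
Applying \eqref{eq:smooth} to $W-\mu$, with $g(x)=h((x+\mu)/m)$, gives
\[
|\E\phi_m(W)-\mu\,\E h(W/m)|\le K\ep/m,
\]
where $K$ does not depend on $m$. By Chebyshev's inequality, we can fix $m$ so large that $\E h(W/m)\ge1/2$ and $K/m\le1/16$. Then $|\E\phi_m(W)|\ge\ep/16$. But $\phi_m$ has mean zero under $N(0,\sigma_0^2)$, so integration by parts gives
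\[
\ep/16\le d_{Kol}\big(W,N(0,\sigma_0^2)\big)\int|\phi_m'(x)|\,dx.
\]
Replacing $S^*$ by $S$ changes the distance by $O(\ep^4)$.
\end{proof}

\begin{remark}
The lower bound concerns the centering and variance used in \eqref{eq:CB}. We make no claim about the best rate after recentering.
\end{remark}

\subsection{The case of general $X$}

Say that $X$ has \emph{atoms at both ends} if $\p(x_-\le X\le x_+)=1$ for some atoms $x_-,x_+$ of $X$. This includes the case of finitely many groups, for which rank tests based on isotonic regression go back to Chacko \cite{Chk}. It excludes, for example, Poisson distributed $X$.

\begin{theorem}\label{thm:ties}
Let $X,Y$ be independent and nonconstant. If $X$ does not have atoms at both ends, then $\delta_n\to\infty$ and
\[
\frac{\Cav-\E\Cav}{(\Var\Cav)^{1/2}}\stackrel d\longrightarrow N(0,1).
\]
If $X$ has atoms at both ends, then $\delta_n$ is bounded, and no deterministic centering and scaling of $\Cav$ converges to $N(0,1)$.
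\end{theorem}
\begin{proof}
Fix $x$ with $0<F(x)<1$. Let $n_x:=\#\{k:X_k\le x\}$, and let $h^x\in\mathcal K$ be the unit vector with entries $-n_x^{-1/2}\ind(X_k\le x)$. With probability tending to one, $n_x,V>0$ and
\begin{equation}\label{eq:Lambda}
\Lambda_x:=\langle h^x,w\rangle/\sqrt V\le\langle h^x,\theta\rangle/\sqrt V\le S_2.
\end{equation}
If $\bar h^x$ is the average entry of $h^x$, then $\langle h^x,w\rangle=\sum_k(h_k^x-\bar h^x)\hat G(Y_k)$. Given $U$ and the unordered responses, replacing $\hat G$ by $G$ changes this sum by a centered variable with variance at most $2\|\hat G-G\|_\infty^2$. So
\[
\Lambda_x=v^{-1/2}\sum_k(h_k^x-\bar h^x)(G(Y_k)-\E G(Y))+o_P(1).
\]
Given $U$, the leading term has variance $1-n_x/n$ and is uncorrelated with $D$. Any linear combination of the two is a sum of $1$-dependent terms of size $O(n^{-1/2})$. The central limit theorem for such sums \cite{Or} and Lemma \ref{lem:S1} give
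\begin{equation}\label{eq:joint}
(S_1,\Lambda_x)\stackrel d\longrightarrow N\big(0,\mathrm{diag}(\tau^2,1-F(x))\big).
\end{equation}

Suppose $X$ does not have atoms at both ends. Then $\p(X\le x)$ or $\p(X\ge x)$ takes arbitrarily small positive values. We treat the first case; in the second, use the normalized indicators of $\{X_k\ge x\}$ in place of $h^x$. Given $m$, choose $x_1,\dots,x_m$ with $F(x_1)\le1/2$ and $0<F(x_{k+1})\le F(x_k)/4$. The inner product $\langle h^{x_k},h^{x_l}\rangle$ tends to a limit in $[0,2^{-|k-l|}]$. So with probability tending to one the Gram matrix of these vectors has norm at most $4$, and then \eqref{eq:Lambda} gives $\sum_k(\Lambda_{x_k})_+^2\le4T$. By \eqref{eq:joint} and Fatou's lemma, $\liminf\delta_n\ge m/16$. Thus $\delta_n\to\infty$, and Theorem \ref{thm:main}(b) applies.

Now suppose $X$ has atoms at both ends. Except with exponentially small probability, each of them occurs at least $cn$ times in the sample. Then $\max_k\theta_k^2\le Q/(cn)$. Let $s_k$ be the partial sums of $w$ in the order of the $U$ values. As $s_n=0$, summation by parts gives
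\[
Q=\langle\theta,w\rangle\le2\max_k|\theta_k|\max_k|s_k|,
\]
so $Q\le K\max_ks_k^2/n$. Given the unordered responses, $s_k/(n-k)$ is a martingale. Doob's inequality for $k\le n/2$, and symmetry for $k>n/2$, give $\E\max_ks_k^2\le Kn$. Hence $q$ and $\delta_n$ are bounded, and $S_1+S_2$ is tight.

With probability tending to one, $S_2\ge\max(0,\Lambda_x)$. By \eqref{eq:joint}, every subsequential limit law of $S_1+S_2$ stochastically dominates both $N(0,\tau^2)$ and $N(0,\tau^2+1-F(x))$. Such a law is not degenerate. It is not normal either, since comparing both tails shows that stochastically ordered normal laws have equal variances. The convergence of types theorem finishes the proof.
\end{proof}

\end{document}
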